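# Mixed Type Higher-Order Symmetric Duality Over Cones: A Characterization of the Valid Mixing Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study higher-order symmetric dual programs over closed convex cones in which the kernel may couple all blocks of variables. The usual partition into a Wolfe part and a Mond-Weir part is replaced by arbitrary lower semicontinuous mixing rules vanishing at the origin. We determine exactly which rules give weak, strong and converse duality for all generalized invex data with normalized, uniformly definite higher-order terms. A splitting by a matrix $P$ has this property if and only if every $e^{tP}$ is an automorphism of the cone. This gives mixed duals on the semidefinite cone, where no nontrivial partition of the entries works. A local strong duality theorem, under pointwise hypotheses at a solution with $p=0$, contains the theorem of Verma, Mathur and Gulati.**

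***Index Terms*—Higher-order symmetric duality, mixed duality, generalized invexity, Lyapunov-like transformations.**

## I. INTRODUCTION

Higher-order duals go back to Mangasarian [1], and Mond and Zhang [2] treated them under invexity. Dantzig et al. [3] formulated symmetric dual nonlinear programs, Bazaraa and Goode [4] extended them to cones, and Mond and Weir [5] gave a version suited to pseudoconvex functions. Chen [6] studied higher-order symmetric duals with support functions. Debnath et al. [7] weakened the hypotheses of a strong duality theorem for such programs.

Chandra et al. [8] combined the Wolfe and Mond-Weir symmetric duals by partitioning the variables, and Agarwal et al. [9] gave a nondifferentiable second-order version. Verma, Mathur and Gulati [10] proved higher-order mixed duality theorems over a product of cones for a kernel $f_1(x^1,y^1)+f_2(x^2,y^2)$. Nondifferentiable extensions are due to Ahmad et al. [11] and Dubey et al. [12]. To our knowledge, these mixed models all split the variables along a product decomposition of the cone, and the possible ways of mixing have not been determined.

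In this paper, the strong duality theorem of [10] is extended to coupled kernels and general mixing rules, and the resulting class of rules is shown to be the largest possible.

- Theorem 4.2 is local, assumes $\bar p=0$, and needs no invexity to produce a dual feasible point of equal value. It contains [10, Theorem 4.2], whose hypotheses force $\bar p=0$.
- Theorem 4.3 treats every global solution under invexity and a normalized, uniformly definite higher-order term.
- Theorem 4.5 shows that our two conditions on the rules are necessary as well as sufficient.

For linear splittings, the conditions single out the Lyapunov-like transformations of the cone [13], [14].

## II. PREREQUISITES

For a closed convex cone $K\subseteq R^\nu$, let $K^*=\{a: a^Tv\le0\ \text{for all } v\in K\}$ be its polar. The normal cone at $y\in K$ is $N_K(y)=\{a\in K^*:a^Ty=0\}$. A pair $(y,a)$ is *complementary* if $y\in K$ and $a\in N_K(y)$.

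The support function of a nonempty compact convex set $D$ is $s(y|D)=\max_{z\in D}y^Tz$. Its subdifferential is $\partial s(y|D)=\{z\in D:y^Tz=s(y|D)\}$. We use the sum rule and the optimality conditions of convex analysis [15].

**Definition 2.1** A *mixing rule* is a lower semicontinuous function $\Theta:R^\nu\times R^\nu\to R\cup\{+\infty\}$ with $\Theta(0,0)=0$.

The finite values of a rule will enter the objective, and its domain will supply the constraints. Two rules are used in [10]:

- the *Wolfe rule*, $\Theta(y,a)=-y^Ta$ for $y\in K$, $a\in K^*$;
- the *Mond-Weir rule*, $\Theta(y,a)=0$ for $a\in K^*$, $y^Ta\ge0$.

Both equal $+\infty$ elsewhere.

**Definition 2.2** A mixing rule is *admissible* for $K$ if

(A1) $\Theta(y,a)\ge(v-y)^Ta$ for all $y,a\in R^\nu$ and $v\in K$;

(A2) $\Theta(y,a)=0$ for every complementary pair $(y,a)$.

Both rules above are admissible. The definition resembles Fitzpatrick's representation of monotone operators [16], applied to $N_K$, but no convexity is required.

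The next lemma is due to Schneider and Vidyasagar [13] for proper cones. We include the standard argument, which covers every closed convex cone.

**Lemma 2.1** A matrix $P$ satisfies $e^{tP}K\subseteq K$ for all $t\ge0$ if and only if $a^TPy\le0$ for all complementary pairs $(y,a)$.

*Proof:* For necessity, differentiate $a^Te^{tP}y\le0$ at $t=0$. Conversely, let $\xi(t)=e^{tP}\xi_0$ with $\xi_0\in K$. Write $\xi=y+a$, where $y$ is the projection of $\xi$ on $K$, so that $(y,a)$ is complementary. The function $\delta(t)=\operatorname{dist}(\xi(t),K)^2$ satisfies $\delta(0)=0$ and
$$\delta'=2a^TP\xi\le2a^TPa\le2\|P\|\delta.$$
Hence $\delta(t)=0$ for $t\ge0$. ∎

## III. HIGHER-ORDER MIXED TYPE SYMMETRIC DUALITY

Let $C=\prod_iC_i\subseteq R^n$ and $K=\prod_jK_j\subseteq R^m$ be finite products of closed convex cones. A single factor is allowed, and superscripts denote blocks. To each $K_j$ attach a mixing rule $\Theta_j$, and to each $C_i$ a mixing rule $\Lambda_i$.

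The *data* are nonempty compact convex sets $E\subset R^n$ and $D\subset R^m$, and $C^2$ functions $f(x,y)$, $h(x,y,p)$, $g(x,y,r)$, where $x,r\in R^n$ and $y,p\in R^m$. No separability is assumed. Put
$$\begin{aligned}
\varphi(x,y)&=f(x,y)+s(x|E)-s(y|D),\\
G&=\nabla_yf(x,y)-z+\nabla_ph(x,y,p),\\
F&=\nabla_xf(u,v)+w+\nabla_rg(u,v,r),\\
A&=f(x,y)+s(x|E)-y^Tz+h(x,y,p)-p^T\nabla_ph(x,y,p),\\
B&=f(u,v)-s(v|D)+u^Tw+g(u,v,r)-r^T\nabla_rg(u,v,r).
\end{aligned}$$

**Primal Problem (MP):**

Minimize $L(x,y,z,p)=A+\sum_j\Theta_j(y^j,G^j)$

subject to
$$\Theta_j(y^j,G^j)<\infty,\quad (p^j)^TG^j\ge0\ \text{ for all }j,\qquad x\in C,\ z\in D.\tag{3.1}$$

**Dual Problem (MD):**

Maximize $M(u,v,w,r)=B-\sum_i\Lambda_i(u^i,-F^i)$

subject to
$$\Lambda_i(u^i,-F^i)<\infty,\quad (r^i)^TF^i\le0\ \text{ for all }i,\qquad v\in K,\ w\in E.\tag{3.2}$$

The pair is symmetric. Exchange $(C,E,\Lambda)$ with $(K,D,\Theta)$, and put
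$$\tilde f(y,x)=-f(x,y),\quad \tilde h(y,x,r)=-g(x,y,r),\quad \tilde g(y,x,p)=-h(x,y,p).\tag{3.3}$$
The new primal is then (MD), written as the minimization of $-M$.

The pair of [10] is the case of two blocks, separable $f,h,g$ and $E=D=\{0\}$, with the Mond-Weir rule on the first block and the Wolfe rule on the second. We read [10] with the following corrections, in its notation. Its dual is a maximization, its constraints (3.7) and (3.8) carry a minus sign, $x^1\in C_1$, and $y^2\geqq0$, $u^2\geqq0$ mean $y^2\in C_4$, $u^2\in C_2$.

We use two generalized invexity conditions.

**(IP)** For a primal feasible $(x,y,z,p)$ and a point $v\in K$: there are $\eta\in R^m$ and $\lambda_j\ge0$ with $\eta^j+y^j+\lambda_jp^j\in K_j$ such that
$$(\eta^j)^TG^j\le\Theta_j(y^j,G^j)\ \ \forall j\ \Longrightarrow\ f(x,v)+s(x|E)-v^Tz\le L.$$

**(ID)** For a dual feasible $(u,v,w,r)$ and a point $x\in C$: there are $\xi\in R^n$ and $\mu_i\ge0$ with $\xi^i+u^i+\mu_ir^i\in C_i$ such that
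$$-(\xi^i)^TF^i\le\Lambda_i(u^i,-F^i)\ \ \forall i\ \Longrightarrow\ f(x,v)-s(v|D)+x^Tw\ge M.$$

For any rules, the two implications follow from the higher-order invexity inequalities
$$f(x,v)+s(x|E)-v^Tz\le A+\eta^TG,\qquad f(x,v)-s(v|D)+x^Tw\ge B+\xi^TF.\tag{3.4}$$
For a single Mond-Weir block they express higher-order pseudoinvexity. The hypotheses of [10, Theorem 4.1] give (IP) and (ID), with $\lambda_j=\mu_i=1$, on adding the inequalities for the two blocks.

## IV. DUALITY THEOREMS

In Theorems 4.1–4.4, all the rules are assumed to be admissible.

**Theorem 4.1 (Weak Duality).** Let $(x,y,z,p)$ be feasible for (MP) and $(u,v,w,r)$ be feasible for (MD). If (IP) and (ID) hold at these points, then
$$L(x,y,z,p)\ge\varphi(x,v)\ge M(u,v,w,r).\tag{4.1}$$
The first inequality needs only primal feasibility, $v\in K$ and (IP). The second needs only dual feasibility, $x\in C$ and (ID).

*Proof:* By (A1) and (3.1),
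$$\Theta_j(y^j,G^j)\ge(\eta^j+\lambda_jp^j)^TG^j\ge(\eta^j)^TG^j.$$
So (IP) gives $L\ge f(x,v)+s(x|E)-v^Tz\ge\varphi(x,v)$. The second inequality follows by (3.3). ∎

For $a\in R^m$, let $a_{[j]}$ be the vector that agrees with $a$ in block $j$ and vanishes elsewhere.

**Theorem 4.2 (Strong Duality, local form).** Let $(\bar x,\bar y,\bar z,0)$ be a local optimal solution of (MP). At this point put
$$\bar a=G,\qquad H=\nabla_{pp}h,\qquad \theta_j=\Theta_j(\bar y^j,\bar a^j),\qquad J=\{j:\bar a^j\ne0\}.$$
Suppose that

(i) $\operatorname{range}H+\operatorname{span}\{\bar a_{[j]}:j\in J\}=R^m$, and there are $d\in R^m$ and reals $t_j$ $(j\in J)$ such that
$$Hd=-\sum_{j\in J}t_j\bar a_{[j]},\qquad d^T\bar a_{[j]}>0\ \ (j\in J),$$
with $t_j>0$ whenever $\theta_j>0$;

(ii) for each $j$, either $\bar y^j\in K_j$, or else $\Theta_j$ is the Mond-Weir rule, $\bar a^j\neq0$ and $\nabla_{y^j}h=\nabla_{p^j}h$ at $(\bar x,\bar y,0)$;

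(iii) $\Theta_j(\bar y^j,\sigma\bar a^j)=\sigma\theta_j$ for all $j$ and all $\sigma>0$;

(iv) $h=g$ and $\nabla_xh=\nabla_rg$ at $(\bar x,\bar y,0)$.

Then there is $\bar w\in E$ such that

(I) $(\bar x,\bar y,\bar w,0)$ is feasible for (MD), and

(II) $L(\bar x,\bar y,\bar z,0)=M(\bar x,\bar y,\bar w,0)$.

If also (IP) and (ID) hold for all feasible pairs, then this point is optimal for (MD).

**Remark 4.1** Hypothesis (iii) is automatic for the Wolfe and Mond-Weir rules, and for all the rules (5.1) below.

Hypothesis (i) holds whenever $H$ is negative definite. This is clear if $J=\emptyset$. Otherwise, the matrix $W=(-\bar a_{[j]}^TH^{-1}\bar a_{[k]})_{j,k\in J}$ is positive definite. A minimizer $t$ of $t^TWt$ on the unit simplex satisfies $(Wt)_j\ge t^TWt>0$ for all $j$. Perturb $t$ slightly so that all $t_j>0$, and take $d=-H^{-1}\sum_j t_j\bar a_{[j]}$.

Singular matrices can also satisfy (i). An example is $H=\operatorname{diag}(0,-1)$ with one Mond-Weir block, $\bar a=d=(-1,0)^T$ and $t=0$.

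*Proof of Theorem 4.2:* We have $\theta_j\ge0$ for every $j$. This follows from (A1) with $v=\bar y^j$ if $\bar y^j\in K_j$, and from (ii) otherwise. By (iii), $\theta_j=0$ for $j\notin J$. Below, derivatives of $f$ and $h$ are evaluated at $(\bar x,\bar y)$ and $(\bar x,\bar y,0)$, and $\beta=\nabla_xf+\nabla_xh$.

*Step 1: feasible curves.* Fix $x\in C$ and $z\in D$, and put $x(\tau)=\bar x+\tau(x-\bar x)$ and $z(\tau)=\bar z+\tau(z-\bar z)$. Let $y(\tau)$ and $a(\tau)$ be $C^1$ curves with $y(0)=\bar y$, $a(0)=\bar a$ and $a^j(\tau)=0$ for $j\notin J$. Assume that
$$\Theta_j(y^j(\tau),\sigma a^j(\tau))=\sigma\theta_j\quad\text{for all }j,\text{ all }\sigma>0\text{ and small }\tau\ge0.\tag{4.2}$$
Constant curves qualify, by (iii). Consider the equation
$$G(x(\tau),y(\tau),z(\tau),p)-\sum_{j\in J}\sigma_j\,a(\tau)_{[j]}=0.\tag{4.3}$$
It holds at $\tau=0$, $p=0$, $\sigma_j=1$. By (i), the derivative of its left side with respect to $(p,\sigma)$ is onto, and has $(d,-t)$ in its kernel.

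Choose a solution $(1,\dot p_0,\dot\sigma_0)$ of the linearization of (4.3). For every real $\kappa$, the implicit function theorem gives a $C^1$ solution $(p(\tau),\sigma(\tau))$ of (4.3) with initial velocity
$$(\dot p,\dot\sigma)=(\dot p_0+\kappa d,\ \dot\sigma_0-\kappa t).$$
For all large $\kappa$ we have $\dot p^T\bar a_{[j]}>0$ for every $j\in J$. Then
$$(p^j)^TG^j=\tau\,\dot p^T\bar a_{[j]}+o(\tau)>0\qquad(j\in J)$$
for small $\tau>0$, while $G^j=0$ for $j\notin J$. Together with (4.2), this shows that $(x(\tau),y(\tau),z(\tau),p(\tau))$ is feasible. Its objective value is $A+\sum_{j\in J}\sigma_j(\tau)\theta_j$.

The $p$-gradient of $h-p^T\nabla_ph$ vanishes at $p=0$, and $s(\cdot|E)$ is convex. Local optimality therefore gives, for all large $\kappa$,
$$\begin{aligned}&(x-\bar x)^T\beta+s(x|E)-s(\bar x|E)-\bar y^T(z-\bar z)\\&\qquad+\dot y(0)^T(\nabla_yf+\nabla_yh-\bar z)+\sum_{j\in J}(\dot\sigma_{0j}-\kappa t_j)\theta_j\ \ge0.\end{aligned}\tag{4.4}$$
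Letting $\kappa\to\infty$ yields $\sum_j t_j\theta_j\le0$. By (i), every $\theta_j$ is zero, so the last sum in (4.4) vanishes.

*Step 2: variation of $z$ and $x$.* Take $y(\tau)$ and $a(\tau)$ constant. With $x=\bar x$, inequality (4.4) gives
$$\bar y^T\bar z=s(\bar y|D).\tag{4.5}$$
With $z=\bar z$, it shows that $\bar x$ minimizes $x^T\beta+s(x|E)$ on $C$. Hence there is $\bar w\in E$ with
$$\bar x^T\bar w=s(\bar x|E),\qquad -(\beta+\bar w)\in N_C(\bar x).\tag{4.6}$$
By (iv), $\beta+\bar w$ is the value of $F$ at $(\bar x,\bar y,\bar w,0)$. Each pair $(\bar x^i,-F^i)$ is thus complementary, and (A2) gives $\Lambda_i(\bar x^i,-F^i)=0$.

*Step 3: $\bar y\in K$.* Let $j$ satisfy the second alternative in (ii), and let $c\in K_j^*$. Keep the other blocks constant, and put
$$a^j(\tau)=\bar a^j+\tau c,\qquad y^j(\tau)=\bar y^j-\tau\,\frac{c^T\bar y^j}{(\bar a^j)^Ta^j(\tau)}\,\bar a^j.$$
For small $\tau\ge0$ we have $a^j(\tau)\in K_j^*$ and $y^j(\tau)^Ta^j(\tau)=(\bar y^j)^T\bar a^j\ge0$. So (4.2) holds.

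By (ii), block $j$ of $\nabla_yf+\nabla_yh-\bar z$ equals $\bar a^j$. With $x=\bar x$ and $z=\bar z$, inequality (4.4) becomes $-c^T\bar y^j\ge0$. Therefore $\bar y^j\in K_j^{**}=K_j$.

Steps 2 and 3 prove (I). By (4.5) and (4.6), the two objective values are $\varphi(\bar x,\bar y)+h(\bar x,\bar y,0)$ and $\varphi(\bar x,\bar y)+g(\bar x,\bar y,0)$. They agree by (iv). The last assertion follows from Theorem 4.1. ∎

Call the data *normalized* if $h$, $\nabla_ph$, $g$ and $\nabla_rg$ vanish at $(x,y,0)$ for all $x,y$.

The next theorem assumes nothing about $\bar p$, $\bar y$ or $G$, and needs no homogeneity of the rules. Its iteration is the known argument, based on Ekeland's principle [17], that a Polyak-Łojasiewicz inequality forces attainment. See [18] for such inequalities and [19] for their use in minimax problems.

**Theorem 4.3 (Strong Duality, global form).** Let the data be normalized, and let $(\bar x,\bar y,\bar z,\bar p)$ be an optimal solution of (MP), with value $\bar L$. Suppose that

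(i) for some $\rho>0$, $\nabla_{pp}h(\bar x,y,p)\preceq-\rho I$ for all $y\in K$ and $p\in R^m$;

(ii) (IP) holds at this solution for every $v\in K$, and (ID) holds with $x=\bar x$ at every dual feasible point.

Then (MD) has an optimal solution $(\bar x,\bar v,\bar w,0)$, and its value is $\bar L$.

*Proof:* Put $\Delta(y)=\bar L-\varphi(\bar x,y)$. By Theorem 4.1, $\Delta\ge0$ on $K$.

Let $y\in K$, $z\in\partial s(y|D)$ and $a\in N_K(y)$, and put $e=\nabla_yf(\bar x,y)-z-a$. We claim that
$$\Delta(y)\le\|e\|^2/(2\rho).\tag{4.7}$$
The strongly concave function $p\mapsto p^T(a+e)+h(\bar x,y,p)$ has gradient $G(\bar x,y,z,p)$. Let $p$ maximize it on the polyhedral cone $\{p:(p^j)^Ta^j\le0\ \forall j\}$. The Kuhn-Tucker conditions give $G^j=\sigma_ja^j$ with $\sigma_j\ge0$, and $(p^j)^TG^j=0$.

Each pair $(y^j,G^j)$ is therefore complementary. By (A2), $(\bar x,y,z,p)$ is feasible and all its mixing terms vanish. Since $p^TG=0$, $p^Ta\le0$ and $h(\bar x,y,p)\le-\rho\|p\|^2/2$, we get
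$$\bar L\le\varphi(\bar x,y)+h(\bar x,y,p)+p^T(a+e)\le\varphi(\bar x,y)-\tfrac\rho2\|p\|^2+p^Te.$$
This proves (4.7).

Choose $y_0\in K$ and $\varepsilon_0>\Delta(y_0)$. Put $\varepsilon_k=4^{-k}\varepsilon_0$ and $\gamma_k=(\rho\varepsilon_k/2)^{1/2}$. Given $y_k\in K$ with $\Delta(y_k)\le\varepsilon_k$, let $y_{k+1}$ minimize the coercive function $\Delta(y)+\gamma_k\|y-y_k\|$ on $K$. Then
$$\|y_{k+1}-y_k\|\le\varepsilon_k/\gamma_k=(2\varepsilon_k/\rho)^{1/2}.$$
The optimality condition at $y_{k+1}$ supplies $z$ and $a$ as above with $\|e\|\le\gamma_k$. So (4.7) gives $\Delta(y_{k+1})\le\varepsilon_{k+1}$. Hence $y_k$ converges to a point $\bar v\in K$ with $\Delta(\bar v)=0$.

Since $\bar v$ maximizes $\varphi(\bar x,\cdot)$ on $K$, there is $z'\in\partial s(\bar v|D)$ with $\nabla_yf(\bar x,\bar v)-z'\in N_K(\bar v)$. By (A2), $(\bar x,\bar v,z',0)$ is feasible with value $\bar L$, so it is optimal.

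Theorem 4.2 applies at this point. Its hypothesis (i) holds by Remark 4.1, (ii) because $\bar v\in K$, (iii) by (A2), and (iv) by normalization. We obtain a dual feasible point $(\bar x,\bar v,\bar w,0)$ of value $\bar L$. It is optimal, because $M(u,v,w,r)\le\varphi(\bar x,v)\le\bar L$ at every dual feasible point. ∎

**Theorem 4.4 (Converse Duality).**

(a) Let $(\bar u,\bar v,\bar w,0)$ be a local optimal solution of (MD). Suppose that $(\bar v,\bar u,\bar w,0)$ satisfies (i)–(iv) of Theorem 4.2 for the data (3.3). Then some $(\bar u,\bar v,\bar z,0)$ is feasible for (MP) with the same value. It is optimal if (IP) and (ID) hold for all feasible pairs.

(b) Let the data be normalized, and let $(\bar u,\bar v,\bar w,\bar r)$ be optimal for (MD). Suppose that, for some $\rho>0$, $\nabla_{rr}g(u,\bar v,r)\succeq\rho I$ for all $u\in C$ and $r\in R^n$. Suppose also that (ID) holds at this solution for every $x\in C$, and that (IP) holds with $v=\bar v$ at every primal feasible point. Then (MP) has an optimal solution $(\bar x,\bar v,\bar z,0)$ with the same value.

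*Proof:* Apply Theorems 4.2 and 4.3 to the data (3.3). ∎

We now show that admissibility cannot be weakened. By *quadratic test data* we mean $E=D=\{0\}$ and
$$f=\tfrac\varepsilon2(\|x\|^2-\|y\|^2)+\text{an affine function},\qquad h=-\tfrac\varepsilon4\|p\|^2,\qquad g=\tfrac\varepsilon4\|r\|^2,$$
with $\varepsilon>0$. This class is invariant under (3.3).

**Theorem 4.5 (Characterization).** Fix the cones $C_i,K_j$ and arbitrary mixing rules $\Lambda_i,\Theta_j$. The following are equivalent.

(a) All the rules are admissible.

(b) Take any normalized data such that $\nabla_{pp}h\preceq-\rho I$ and $\nabla_{rr}g\succeq\rho I$ everywhere for some $\rho>0$, and such that (IP) and (ID) hold at all feasible points for all $v\in K$ and $x\in C$. Then $L\ge M$ for all feasible pairs. Moreover, if either problem has an optimal solution, so has the other, with the same value.

(c) For all quadratic test data, $L\ge M$ for all feasible pairs, and $\inf L=\sup M$ whenever one of the problems has an optimal solution.

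*Proof:* Theorems 4.1, 4.3 and 4.4 show that (a) implies (b).

For test data, direct expansion gives
$$A+(v-y)^TG-f(x,v)=\tfrac\varepsilon4\left(\|v-y\|^2+\|v-y-p\|^2\right),\tag{4.8}$$
$$f(x,v)-B-(x-u)^TF=\tfrac\varepsilon4\left(\|x-u\|^2+\|x-u-r\|^2\right).\tag{4.9}$$
So (3.4) holds with $\eta=v-y$ and $\xi=x-u$, and (IP) and (ID) hold with $\lambda_j=\mu_i=0$. Thus (b) implies (c).

Assume (c). Fix $j$, take $a,b\in R^m$ vanishing outside block $j$, and use
$$f(x,y)=\tfrac\varepsilon2\|x\|^2+a^T(y-b)-\tfrac\varepsilon2\|y-b\|^2.$$
For each $v\in K$, the point $(0,v,0,0)$ is dual feasible with value $f(0,v)$. If $\Theta_j(b^j,a^j)$ is finite, then $(0,b,0,0)$ is primal feasible with that value. In all cases, therefore,
$$\Theta_j(b^j,a^j)\ge a^T(v-b)-\tfrac\varepsilon2\|v-b\|^2.$$
Letting $\varepsilon\to0$ proves (A1) for $\Theta_j$. By symmetry, (A1) holds for every $\Lambda_i$ too.

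Now let $(b,a)$ be complementary, and take $\varepsilon=1$. By (A1), and by (4.9) with $x=0$, every dual feasible point satisfies
$$M\le B-u^TF\le f(0,v)\le0.$$
So $(0,b,0,0)$ is dual optimal with value $0$, and (c) gives $\inf L=0$. By (4.8) with $v=b$,
$$L=\tfrac12\|x\|^2+\tfrac14\|b-y\|^2+\tfrac14\|b-y-p\|^2+\sum_k\left[\Theta_k(y^k,G^k)-(b^k-y^k)^TG^k\right].$$
Every bracket is nonnegative by (A1). Along a feasible sequence with $L\to0$, we thus have $y\to b$ and $p\to0$. It follows that $G\to a$ and $\Theta_j(y^j,G^j)\to0$.

Lower semicontinuity gives $\Theta_j(b^j,a^j)\le0$, and (A1) with $v=b^j$ gives the reverse inequality. This is (A2) for $\Theta_j$, and symmetry gives it for $\Lambda_i$. ∎

The proof shows that if all the rules satisfy (A1) but one violates (A2), then some quadratic test data have a strictly positive, possibly infinite, duality gap.

**Theorem 4.6 (Self Duality).** Suppose that $(C,E,\Lambda)=(K,D,\Theta)$ with the same blocks, that $f(x,y)=-f(y,x)$, and that $g(x,y,r)=-h(y,x,r)$. Then $(x,y,z,p)$ is feasible for (MP) if and only if $(y,x,z,p)$ is feasible for (MD), and their values are opposite. If the rules are admissible and the hypotheses of Theorem 4.3 hold, both optimal values are zero.

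*Proof:* The transformation (3.3) leaves the data unchanged, which gives the first assertion. Hence $\sup M=-\inf L$, while Theorem 4.3 gives $\sup M=\inf L$. ∎

## V. SPECIAL CASES

**(a) The theorem of Verma, Mathur and Gulati.** Consider the separable pair of [10], read as in Section III, at an optimal solution $(\bar x,\bar y,\bar p)$. At this point put
$$H_j=\nabla_{p^jp^j}h_j,\qquad \bar a^j=G^j,\qquad Z^j=\nabla_{y^j}h_j-\nabla_{p^j}h_j+\nabla_{y^jy^j}f_j\,\bar p^j.$$
Theorem 4.2 of [10] assumes that $H_1$ is definite, that $H_2$ is negative definite, that $\bar a^1\ne0$ and $\bar a^2\ne0$, and that
$$(\bar p^1)^T\bar a^1=0\Rightarrow\bar p^1=0,\qquad(\bar y^2)^TZ^2=0\Rightarrow\bar p^2=0.$$
It also assumes our hypothesis (iv) blockwise, and that $\nabla_{y^1}h_1=\nabla_{p^1}h_1$ at $(\bar x^1,\bar y^1,0)$.

We first check that $\bar p=0$. Fix a block and drop its index. For $(\sigma,\tau)$ near $(1,1)$, solve $G(\bar x,\tau\bar y,0,p)=\sigma\bar a$ for $p=p(\sigma,\tau)$ near $\bar p$. The resulting point is feasible exactly when $\pi=p^T\bar a\ge0$. Let $\ell(\sigma,\tau)$ be its objective value, and put $\theta=\Theta(\bar y,\bar a)$. At $(1,1)$,
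$$\partial_\sigma\ell=\theta-\pi,\qquad\partial_\tau\ell=\bar y^T(\bar a+Z)+\theta,\qquad\partial_\sigma\pi=\bar a^TH^{-1}\bar a\ne0.$$
By optimality, $\nabla\ell=\delta\nabla\pi$ with $\delta\ge0$ and $\delta\pi=0$. Hence $\delta\theta=\delta^2\,\bar a^TH^{-1}\bar a$.

In the first block $\theta=0$. In the second, $\theta=-\bar y^T\bar a\ge0$ and $H$ is negative definite. In both cases $\delta=0$, so $\nabla\ell=0$. This gives the premises of the two implications, and so $\bar p=0$.

Hypothesis (i) of our Theorem 4.2 holds with $d^j=-t_jH_j^{-1}\bar a^j$. Here $t_2=1$, and $t_1=1$ or $-1$ according as $H_1$ is negative or positive definite. Hypotheses (ii)–(iv) are immediate. Thus [10, Theorem 4.2] is a special case of Theorem 4.2.

**(b) Linear splittings.** Let $\Omega\supseteq K$ be closed, let $Q$ be a matrix, and let $\mathcal P$ be any set of matrices containing $I-Q$. Define
$$\Theta(y,a)=\begin{cases}-a^TQy,& y\in\Omega,\ a\in K^*,\ a^TPy\ge0\ \ \forall P\in\mathcal P,\\+\infty,&\text{otherwise.}\end{cases}\tag{5.1}$$
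The *splitting by $P$* is the case $\mathcal P=\{P\}$, $Q=I-P$. It treats $Py$ in the manner of Mond and Weir, and $(I-P)y$ in the manner of Wolfe.

**Corollary 5.1** The rule (5.1) is admissible if and only if $e^{tQ}K=K$ for all real $t$, and $e^{-tP}K\subseteq K$ for all $t\ge0$ and $P\in\mathcal P$. In particular:

(I) the splitting by $P$ is admissible if and only if $e^{tP}K=K$ for all real $t$;

(II) the splitting by a projection $P$ is admissible if and only if $K=PK+(I-P)K$.

*Proof:* On the domain of $\Theta$ we have $-a^TQy\ge-a^Ty\ge a^T(v-y)$ for $v\in K$. So (A1) always holds. Condition (A2) says that $a^TQy=0$ and $a^TPy\ge0$ on complementary pairs. The first assertion follows from Lemma 2.1, applied to $Q$, $-Q$ and $-P$.

Statement (I) follows from $e^{t(I-P)}=e^te^{-tP}$. For a projection, $e^{tP}=(I-P)+e^tP$, and these maps preserve $K$ if $K=PK+(I-P)K$. Conversely, $e^{tP}\to I-P$ as $t\to-\infty$ and $e^{-t}e^{tP}\to P$ as $t\to\infty$. Invariance therefore gives $(I-P)K\subseteq K$ and $PK\subseteq K$, which proves (II). ∎

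By (II), a model based on a partition needs a product cone. By (I), the valid splittings form the Lie algebra of the automorphism group of $K$. Its dimension, the Lyapunov rank, is $m$ for $R^m_+$ and $q^2$ for the positive semidefinite $q\times q$ matrices [14].

**(c) The semidefinite cone.** Let $K$ be this cone, with the trace inner product. Complementary matrices satisfy $ya=ay=0$. Hence the splitting by $Py=Sy+yS^T$ is admissible for every square matrix $S$.

An entrywise splitting $(Py)_{kl}=\omega_{kl}y_{kl}$, with $\omega$ symmetric, is admissible if and only if
$$\omega_{kl}=\tfrac12(\omega_{kk}+\omega_{ll})\quad\text{for all }k,l.$$
For sufficiency, take $S=\frac12\operatorname{diag}(\omega_{kk})$. For necessity, use $y=(e_k+e_l)(e_k+e_l)^T$ and $a=-(e_k-e_l)(e_k-e_l)^T$, where $e_k,e_l$ are distinct coordinate vectors.

So every nontrivial partition of the entries produces a duality gap for some test data. One may, however, give one diagonal block to each of the two types and share the off-diagonal block equally.

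**(d) A coupled kernel for which both rules of [10] fail.** Let $C=R_+$ with the Wolfe rule, let $K$ be the $2\times2$ semidefinite cone, and let $E=D=\{0\}$. Put $\chi(t)=t-t^2+t^3$ and
$$f(x,y)=\tfrac12x^2+x-(1+x)\operatorname{tr}\chi(y),\qquad h=-\tfrac18\|p\|^2,\qquad g=\tfrac12r^2.$$
Condition (ID) holds, since $f(x,v)-B-(x-u)F=\frac12(x-u-r)^2$. The origin is dual feasible with $M=0$.

Take $x=0$ and $p=0$. With the Wolfe rule on $K$, the point $y=\frac14I$ is feasible and has $L=-\frac1{16}$. With the Mond-Weir rule, $y=\operatorname{diag}(\frac12,-\frac14)$ is feasible and has $L=-\frac3{64}$. Weak duality fails in both cases.

Now use (5.1) with $Q=0$, $\mathcal P=\{y\mapsto Sy+yS:S\succeq0\}$ and $y$ unrestricted. This rule is admissible, and its constraints are $G\preceq0$ and $yG+Gy\succeq0$.

In an eigenbasis of $y$, with eigenvalues $t_k$, these constraints force $G_{kk}=0$ whenever $t_k>0$. Also $L=f+2\|\nabla_yf-G\|^2$, and $\chi(t)$ has the sign of $t$. Hence
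$$L-\tfrac12x^2-x\ \ge\ (1+x)\sum_{t_k>0}\left[2\chi'(t_k)^2-\chi(t_k)\right]\ \ge0.$$
The last step uses $\chi'(t)\ge t$ and $2\chi'(t)\ge1-t+t^2$. Thus $L\ge f(x,v)$ for all $v\in K$, so (IP) holds with $\eta=v-y$ and $\lambda=0$. The origin is primal optimal, and Theorem 4.3 applies.

**(e) The hypotheses on $\bar p$ and $\rho$.** Let $C=K=R$ with Wolfe rules, and let $E=D=\{0\}$. Put
$$f=\tfrac12x^2-e^{-y},\qquad h=-\frac{e^{-2y}p^2}{4(1+y^2+e^{-y})},\qquad g=\tfrac12r^2.$$
Primal feasibility means $G=0$, and then $L=\frac12x^2+1+y^2$. Dual feasibility means $r=-u$, and then $M=-e^{-v}$. Conditions (IP) and (ID) hold, and $\nabla_{pp}h<0$ everywhere, yet $\min L=1$ and $\sup M=0$.

So the requirement $\bar p=0$ cannot simply be omitted from Theorem 4.2. Nor can uniform definiteness in Theorem 4.3 be replaced by pointwise definiteness.

## VI. CONCLUSION

Conditions (A1) and (A2) describe exactly the mixing rules for which (MP) and (MD) satisfy weak, strong and converse duality on the class of data in Theorem 4.5. The theorem of [10] corresponds to separable data split by a projection. Among linear splittings, the valid ones are precisely the generators of automorphisms of the cone. Rules that depend explicitly on $x$ or $p$, and vector-valued objectives, are not treated here.

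## REFERENCES

[1] O. L. Mangasarian, "Second and higher-order duality in nonlinear programming," *J. Math. Anal. Appl.*, vol. 51, pp. 607-620, 1975.

[2] B. Mond and J. Zhang, "Higher-order invexity and duality in mathematical programming," in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, 1998, pp. 357-372.

[3] G. B. Dantzig, E. Eisenberg, and R. W. Cottle, "Symmetric dual nonlinear programs," *Pacific J. Math.*, vol. 15, pp. 809-812, 1965.

[4] M. S. Bazaraa and J. J. Goode, "On symmetric duality in nonlinear programming," *Oper. Res.*, vol. 21, pp. 1-9, 1973.

[5] B. Mond and T. Weir, "Generalized concavity and duality," in *Generalized Concavity in Optimization and Economics*, Academic Press, 1981, pp. 263-279.

[6] X. Chen, "Higher-order symmetric duality in nondifferentiable multiobjective programming problems," *J. Math. Anal. Appl.*, vol. 290, pp. 423-435, 2004.

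[7] I. P. Debnath, S. K. Gupta, and I. Ahmad, "A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs," *Opsearch*, vol. 53, pp. 151-156, 2016.

[8] S. Chandra, I. Husain, and Abha, "On mixed symmetric duality in mathematical programming," *Opsearch*, vol. 36, pp. 165-171, 1999.

[9] R. P. Agarwal, I. Ahmad, S. K. Gupta, and N. Kailey, "Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming," *Abstr. Appl. Anal.*, Article 103597, 2011.

[10] K. Verma, P. Mathur, and T. R. Gulati, "Mixed type higher order symmetric duality over cones," *Int. J. Model. Optim.*, vol. 7, 2017, DOI 10.7763/IJMO.2017.V7.563.

[11] I. Ahmad, K. Verma, and S. Al-Homidan, "Mixed type nondifferentiable higher-order symmetric duality over cones," *Symmetry*, vol. 12, Article 274, 2020.

[12] R. Dubey, R. Kumar, K. Alam, L. N. Mishra, and V. N. Mishra, "A class of new type unified non-differentiable higher order symmetric duality theorems over arbitrary cones under generalized assumptions," *Yugosl. J. Oper. Res.*, vol. 32, pp. 189-202, 2022.

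[13] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, pp. 508-519, 1970.

[14] M. S. Gowda and J. Tao, "On the bilinearity rank of a proper cone and Lyapunov-like transformations," *Math. Program.*, vol. 147, pp. 155-170, 2014.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, pp. 59-65, 1988.

[17] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, pp. 324-353, 1974.

[18] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795-811.

[19] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," in *Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.
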